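# A SHORT PROOF OF THE LIMIT THEOREM FOR NON-LINEAR CONTROL VARIATES IN REGENERATIVE SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Kim and Henderson's strong law and central limit theorem for a control-variate estimator whose parameter comes from an independent pilot run and converges to a possibly random limit. The setting is theirs: a 1-dependent regenerative process with convergent time averages, and a compact, Lipschitz family of controls satisfying second-moment conditions. The proof applies the strong law to the last $O(\sqrt n)$ steps of the run, so that only a deterministic number of cycles remains to be analyzed.

## 1 INTRODUCTION

This paper simplifies the asymptotic theory of non-linear control variates in steady-state simulation. We begin with a reminder of the method.

Suppose that we want the long-run average $\alpha$ of a cost $f(X_j)$, and that we have functions $h(\cdot;\theta)$ whose long-run averages are 0. For each $\theta$, the average $\alpha_n(\theta)$ of $f(X_j)+h(X_j;\theta)$ over $n$ steps estimates $\alpha$. A pilot run of length $m(n)$ is used to find a parameter $\theta_{m(n)}$ with small variance, and an independent run then produces $\alpha_n(\theta_{m(n)})$. Kim and Henderson (2007a) studied such a procedure for finite-horizon problems, and Kim and Henderson (2007b) carried it over to 1-dependent regenerative processes.

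The main result of the latter paper is its Theorem 6. Under the steady-state, moment and Lipschitz assumptions recalled in Section 2, if $\theta_{m(n)}\to\theta^*$ in probability, then the estimator is strongly consistent and obeys a central limit theorem (CLT) with the variance constant belonging to $\theta^*$.

The proof sketched there has four parts:

- the regenerative strong law and CLT, adapted from Glynn and Iglehart (1993);
- a uniform law of large numbers for a random number of dependent terms;
- a limit theorem for a random parameter that does not vary with $n$;
- a comparison of $\alpha_n(\theta_{m(n)})$ with $\alpha_n(\theta^*)$.

The last part produces a remainder and a randomly stopped sum of 1-dependent terms. The analysis of that sum is omitted, with a pointer to techniques of Janson (1983) and Henderson and Glynn (2001).

Two difficulties recur in that argument. The number of cycles completed by time $n$ is random, and the last cycle is unfinished. We remove both in one step. Choose a *deterministic* number of cycles that, with high probability, ends before time $n$ but within $O(\sqrt n)$ steps of it. The rest of the run is then an initial segment of a copy of the original process. By the strong law, such a segment contributes $o(\sqrt n)$ to the centered sum, uniformly in $\theta$.

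As a result we need no renewal theory, stopping-time identity, random-index CLT or separate estimate for the unfinished cycle. We do not assume the regenerative CLT either. Apart from basic measure theory and characteristic functions, the proof uses only Chebyshev's inequality and the ordinary strong law and CLT for 1-dependent sequences.

The closest precedent is in ergodic theory. Melbourne and Török (2004) transfer a CLT from a map to a suspension flow by applying the ergodic theorem over a window of order $\sqrt n$; see also Bálint and Gouëzel (2006). That idea is theirs. We adapt it by stopping early on purpose, measuring the window in steps so that it absorbs the unfinished cycle, and using a strong law that is uniform in the parameter. Conditioning on the pilot run follows Kim and Henderson, and the finite-net argument for uniformity is classical.

In other related work, Janson (2023) proves the regenerative CLT for independent cycles and no parameter, under weaker moment conditions than ours. He treats the two difficulties above by Anscombe's theorem and the key renewal theorem, respectively. Levental (1988) and Doss and Park (2018) obtain uniform limit theorems for regenerative Markov chains through empirical process theory. An independent pilot run requires much less than that theory provides, namely uniform convergence of characteristic functions.

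Section 2 gives the assumptions and the standard facts that we use. Section 3 contains the proof. Section 4, which the proof does not depend on, explains the role of the steady-state assumption, and Section 5 concludes.

## 2 THE ESTIMATOR AND ITS VARIANCE

Let $X=(X_j:j\ge0)$ take values in a measurable space $S$, and let $\Theta\subseteq\mathscr U\subseteq\mathbb R^p$. Let $f$ and $h(\cdot;\theta)$, $\theta\in\mathscr U$, be measurable real functions on $S$. We adopt the standing assumption made at the start of Section 2 of Kim and Henderson (2007b): for some constant $\alpha$ and each fixed $\theta\in\Theta$,

$$
\frac1n\sum_{j=0}^{n-1}f(X_j)\to\alpha
\quad\text{and}\quad
\frac1n\sum_{j=0}^{n-1}h(X_j;\theta)\to0
\tag{1}
$$

almost surely (a.s.). Define the centered sum and the estimator by

$$
G_n(\theta)=\sum_{j=0}^{n-1}[f(X_j)+h(X_j;\theta)-\alpha],
\qquad
\alpha_n(\theta)=\alpha+\frac{G_n(\theta)}n .
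$$

The process $X$ is *1-dependent regenerative*. That is, random integer times $0=T(0)<T(1)<\cdots$ divide the path into cycles

$$
\xi_k=(\tau_k;X_{T(k-1)},\dots,X_{T(k)-1}),\qquad \tau_k=T(k)-T(k-1),
$$

which form a strictly stationary sequence, with $(\xi_1,\dots,\xi_k)$ independent of $(\xi_{k+2},\xi_{k+3},\dots)$ for every $k$. Write $F_k$, $H_k(\theta)$ and $W_k(\theta)$ for the sums of $f(X_j)$, $h(X_j;\theta)$ and $|h(X_j;\theta)|$ over the $k$th cycle.

**Assumption A1** The set $\Theta$ is compact, and $EH_1(\theta)=0$ for $\theta\in\mathscr U$.

**Assumption A2** The variables $\tau_1$, $F_1$ and, for some $\theta_0\in\mathscr U$, $W_1(\theta_0)$ have finite second moments.

**Assumption A3** There is a measurable $c\ge0$ such that

$$
|h(x;\theta)-h(x;\theta')|\le c(x)\|\theta-\theta'\|
\qquad(x\in S,\ \theta,\theta'\in\mathscr U),
$$

and the cycle sums $C_k$ of $c(X_j)$ satisfy $EC_1^2<\infty$.

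These are Kim and Henderson's assumptions, without their requirements that $\mathscr U$ be open and bounded and that $h(x;\cdot)$ be continuously differentiable.

We use three standard facts about a strictly stationary, 1-dependent real sequence $(U_k)$. Here $b$ is a deterministic integer and $\Rightarrow$ denotes convergence in distribution.

**(a)** If $E|U_1|<\infty$, then $b^{-1}\sum_{k\le b}U_k\to EU_1$ a.s. (Apply the i.i.d. strong law to the odd and even terms separately.)

**(b)** If $EU_1^2<\infty$, then $\operatorname{Var}\sum_{k\le b}U_k\le3b\operatorname{Var}U_1$. (Only adjacent terms can be correlated.)

**(c)** If $EU_1^2<\infty$ and $EU_1=0$, then $b^{-1/2}\sum_{k\le b}U_k\Rightarrow N(0,EU_1^2+2EU_1U_2)$, where the variance may be 0. (This is the classical CLT of Hoeffding and Robbins 1948 and Diananda 1955; see Janson 2015 for this form.)

We also use one fact about compact sets.

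**(d)** If functions $g_n:\Theta\to\mathbb C$ share a Lipschitz constant $L$ and converge on a dense subset of $\Theta$, then they converge uniformly to a continuous function. (A finite $\delta$-net taken from the dense subset gives $\limsup_{n,n'\to\infty}\sup_\Theta|g_n-g_{n'}|\le2L\delta$ for every $\delta>0$.)

Put $\mu=E\tau_1\ge1$ and $Z_k(\theta)=F_k+H_k(\theta)-\alpha\tau_k$, so that for $\theta\in\Theta$,

$$
G_{T(b)}(\theta)=\sum_{k=1}^bZ_k(\theta).
\tag{2}
$$

Since $|H_1(\theta)|\le W_1(\theta_0)+C_1\|\theta-\theta_0\|$, we have $EZ_1^2(\theta)<\infty$. Also $EZ_1(\theta)=0$. Indeed, after division by $b$, the right side of (2) tends to $EZ_1(\theta)$ by (a), while the left side tends to 0 by (1) and $T(b)/b\to\mu$. The variance function is

$$
\sigma^2(\theta)=\frac{EZ_1^2(\theta)+2EZ_1(\theta)Z_2(\theta)}{\mu}.
$$

## 3 THE STRONG LAW AND CENTRAL LIMIT THEOREM

We first work with deterministic $\theta$, and insert the random parameter at the end. The first step makes (1) uniform.

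**Proposition 1.** *Let $X$ be 1-dependent regenerative, and assume (1) and **A1–A3**. Then $n^{-1}\sup_{\theta\in\Theta}|G_n(\theta)|\to0$ a.s.*

*Proof.* The first $n$ steps lie within the first $n$ cycles, so every function $G_n(\cdot)/n$ has the Lipschitz constant

$$
L=\sup_{b\ge1}\frac1b\sum_{k=1}^bC_k ,
$$

which is a.s. finite by (a). By (1), with probability 1 these functions tend to 0 at every point of a fixed countable dense subset of $\Theta$. Now apply (d). ∎

The next result uses this strong law to obtain a uniform CLT. Fix $t\in\mathbb R$ and set

$$
\varphi_n(\theta)=E\exp\big(\mathrm i t\,G_n(\theta)/\sqrt n\big),
\qquad
\varphi(\theta)=\exp\big(-t^2\sigma^2(\theta)/2\big).
$$

**Proposition 2.** *Under the assumptions of Proposition 1, $\varphi$ is continuous and $\varphi_n\to\varphi$ uniformly on $\Theta$.*

*Proof.* Fix $K>0$, and for large $n$ define the deterministic quantities

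$$
b=\big\lfloor (n-K\sqrt n)/\mu\big\rfloor,\qquad r=n-b\mu .
$$

Then $1\le b\le n$, $b/n\to1/\mu$ and $K\sqrt n\le r<K\sqrt n+\mu$. We cut the run at time $T(b)$.

*The first $b$ cycles.* Let $\psi_n(\theta)=E\exp(\mathrm i t\,G_{T(b)}(\theta)/\sqrt n)$. By (2) and (c), $\psi_n(\theta)\to\varphi(\theta)$ for each $\theta$. The difference $Z_k(\theta)-Z_k(\theta')$ has mean 0 and absolute value at most $C_k\|\theta-\theta'\|$. Hence $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$, the Cauchy–Schwarz inequality and (b) give

$$
|\psi_n(\theta)-\psi_n(\theta')|
\le\frac{|t|}{\sqrt n}\,E\Big|\sum_{k=1}^b[Z_k(\theta)-Z_k(\theta')]\Big|
\le|t|\sqrt{3EC_1^2}\,\|\theta-\theta'\|.
$$

By (d), $\psi_n\to\varphi$ uniformly and $\varphi$ is continuous.

*The remaining steps.* Let $B_n=\{|T(b)-b\mu|\le r\}$. Chebyshev's inequality and (b) give

$$
P(B_n^c)\le\frac{3b\operatorname{Var}\tau_1}{r^2}\le\frac{3\operatorname{Var}\tau_1}{K^2}.
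$$

On $B_n$ we have $0\le n-T(b)\le2r$, and therefore

$$
\sup_{\theta\in\Theta}|G_n(\theta)-G_{T(b)}(\theta)|
\le\max_{0\le j\le2r}\ \sup_{\theta\in\Theta}|G_{T(b)+j}(\theta)-G_{T(b)}(\theta)|.
\tag{3}
$$

Since $b$ is deterministic and the cycles are stationary, $(X_{T(b)+j}:j\ge0)$ has the same law as $X$. So the right side of (3) has the same law as

$$
M_n=\max_{0\le j\le2r}\ \sup_{\theta\in\Theta}|G_j(\theta)|.
$$

By Proposition 1, for each $\varepsilon>0$ there is an a.s. finite $A_\varepsilon$ with $\sup_\theta|G_j(\theta)|\le A_\varepsilon+\varepsilon j$ for all $j$. Thus $M_n\le A_\varepsilon+2\varepsilon r$. As $r/\sqrt n\to K$ and $\varepsilon$ is arbitrary, $M_n/\sqrt n\to0$ a.s.

Bounding the difference of the two exponentials by 2 off $B_n$, and using (3) on $B_n$, we obtain

$$
\sup_{\theta\in\Theta}|\varphi_n(\theta)-\psi_n(\theta)|
\le\frac{6\operatorname{Var}\tau_1}{K^2}+E\min\Big\{2,\frac{|t|M_n}{\sqrt n}\Big\}.
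$$

The last term tends to 0 by bounded convergence. Together with the first part, this shows that

$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}|\varphi_n(\theta)-\varphi(\theta)|\le\frac{6\operatorname{Var}\tau_1}{K^2}.
$$

Let $K\to\infty$. ∎

We now reach the main result, which contains Theorem 6 of Kim and Henderson (2007b).

**Theorem 3.** *Let $X$ be 1-dependent regenerative, and assume (1) and **A1–A3**. Let $\theta_{m(n)}$, $n\ge1$, be $\Theta$-valued random variables.*

*(i) As $n\to\infty$, $\alpha_n(\theta_{m(n)})\to\alpha$ a.s.*

*(ii) Suppose also that $\theta_{m(n)}$ is independent of $(X_0,\dots,X_{n-1})$ for each $n$, and that $\theta_{m(n)}$ converges in probability, or merely in distribution, to a random variable $\theta^*$. Then*

$$
\sqrt n\,\big(\alpha_n(\theta_{m(n)})-\alpha\big)\Rightarrow\sigma(\theta^*)N(0,1),
$$

*where the standard normal variable is independent of $\theta^*$.*

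*Proof.* Part (i) is immediate from Proposition 1.

For part (ii), note that $G_n(\theta)$ is a function of $\theta$ and $(X_0,\dots,X_{n-1})$ alone. It is jointly measurable because it is continuous in $\theta$. Independence and Fubini's theorem, followed by Proposition 2, give

$$
E\exp\big(\mathrm i t\sqrt n\,(\alpha_n(\theta_{m(n)})-\alpha)\big)
=E\varphi_n(\theta_{m(n)})
=E\varphi(\theta_{m(n)})+o(1)
\to E\varphi(\theta^*).
$$

The last step holds because $\varphi$ is bounded and continuous on the closed set $\Theta$. The limit $E\exp(-t^2\sigma^2(\theta^*)/2)$ is the characteristic function of $\sigma(\theta^*)N(0,1)$ at $t$. Since $t$ was arbitrary, Lévy's continuity theorem finishes the proof. ∎

**Remark 1.** Taking $\theta_{m(n)}=\hat\theta$ for all $n$ gives Theorem 5 of Kim and Henderson (2007b), so that result is a special case here and no longer an intermediate step.

**Remark 2.** The regeneration times are averaged out in Proposition 2, before the random parameter appears. Hence $\theta_{m(n)}$ need not be independent of those times, or of the path from time $n$ onward. The variance $\sigma^2(\theta^*)$ may also vanish, as it does for a perfect control.

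## 4 AN EXAMPLE

The proof uses (1) only through the statement that $\alpha_n(\theta)\to\alpha$ a.s. for each fixed $\theta$. This is the conclusion of Theorem 3(i) for a constant parameter, so it is necessary for the theorem. A small example shows that it does not follow from **A1–A3**, which is why we retain this standing assumption.

Let $V_1,V_2,\dots$ be i.i.d. with $E|V_1|=\infty$, and let the $k$th cycle consist of the two states $V_k,-V_k$. Take $f(x)=x$ and $h\equiv0$. Then $\tau_k=2$ and $F_k=0$, so **A1–A3** hold for any compact $\Theta$. However,

$$
\alpha_{2k}(\theta)=0,\qquad \alpha_{2k-1}(\theta)=\frac{V_k}{2k-1}.
$$

By the Borel–Cantelli lemma, $|V_k|>2k-1$ infinitely often a.s., so the averages do not converge. Janson (2023, Remark 4.2) gives the exact condition for convergence when the cycles are independent.

Such cancellation within cycles is the only obstacle. If $g\ge0$ has cycle sums $U_k$ with $EU_1<\infty$, then for $k\ge1$ and $T(k)\le n<T(k+1)$,

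$$
\frac{U_1+\dots+U_k}{T(k+1)}\le\frac1n\sum_{j=0}^{n-1}g(X_j)\le\frac{U_1+\dots+U_{k+1}}{T(k)},
$$

and both bounds tend to $EU_1/\mu$ a.s. by (a). Taking positive and negative parts shows that the second limit in (1) follows from **A1–A3**. It also gives the first limit, with $\alpha=EF_1/\mu$, whenever $E\sum_{j<\tau_1}|f(X_j)|<\infty$.

## 5 CONCLUSIONS

We have proved Kim and Henderson's limit theorem under their assumptions, and without differentiability of the controls. The simplification comes from using the uniform strong law twice: once for consistency, and once to replace a run of $n$ steps by a deterministic number of cycles.

The second use depends on the condition $E\tau_1^2<\infty$ in **A2**, which keeps the gap between the two runs of order $\sqrt n$. For a fixed parameter the regenerative CLT is known without that condition, and our argument does not recover that version. As in the original theorem, convergence of the pilot parameters is a hypothesis of the CLT, to be checked for the optimization method in use.
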